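# Maximal Sampling Period of Discrete-time Disturbance Observers: Hardness of Approximation for Interval Plants of Relative Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Lee, Joo and Shim gave three conditions under which a discrete-time disturbance observer robustly stabilizes an interval plant for all sufficiently small sampling periods. We ask how well the admissible periods can be estimated. We consider relative degree two, a fixed first-order low-pass Q-filter, and a backward-difference design whose nominal model carries a stable copy of the sampling zero. For data of $L$ bits, the conditions can be checked in polynomial time, and they guarantee a maximal sampling period of at least $2^{-\mathrm{poly}(L)}$. We prove that approximating this period within a factor $2^{L^c}$ is nevertheless NP-hard for every $c<1$. This remains true when the Nyquist frequency is exponentially larger than every pole and zero of the plant. The hard instances have growing order and exponentially small stability margins. The cause is the sampling zero, whose position can encode any polynomial of the uncertain coefficients. We also show, without any complexity assumption, that testing all proper faces of the uncertainty box can overestimate the maximal sampling period by an arbitrary factor.

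*Key words:* Robust stability; sampled-data systems; disturbance observer; interval plants; computational complexity.

## 1 Introduction

The disturbance observer (DOB) makes an uncertain plant behave like a nominal model, and it is usually implemented through a sampler and a zero-order hold (ZOH). For the continuous-time (CT) DOB, Shim & Jo (2009) characterized robust stability at large bandwidth, apart from marginal cases. Park, Lee, Joo & Shim (2019) obtained the counterpart for the discrete-time (DT) DOB. Their plant is an interval plant, that is, a scalar transfer function whose coefficients range over independent intervals. Under three conditions, the loop is robustly stable for every sampling period below some threshold. The theorem does not give the value of this threshold, which a designer needs in order to choose the sampling rate.

There are good reasons to expect that the threshold can be computed. Interval polynomials admit the four-polynomial test of Kharitonov (1978). A CT interval plant with a fixed controller can be tested on edges of the uncertainty box (Bartlett, Hollot & Huang, 1988), and in fact on a bounded number of segments (Chapellat & Bhattacharyya, 1989). For the CT-DOB, Kim & Chen (2026) recently gave an exact algebraic procedure that finds all robustly stabilizing filter time constants and optimizes over them. With sampling, the bandwidth constraints become stricter (Sariyildiz, 2022) and the parameters enter nonlinearly (Ackermann & Hu, 1991). Under fast sampling, however, this nonlinearity is a small correction.

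Known hardness results do not decide the matter. They concern interval or polytopic matrices (Nemirovskii, 1993; Poljak & Rohn, 1993; Vlassis & Jungers, 2014) and the structured singular value (Braatz, Young, Doyle & Morari, 1994; Fu, 1997). In those problems the uncertainty is already intractable without a sampler. To our knowledge, it was not known whether sampling destroys the tractability of a scalar interval plant.

In this paper we show that it does. We work inside the framework of Park et al. (2019), with relative degree two and the particular design (2) below, and we assume that their three conditions hold. The results are as follows.

1. It is NP-hard to approximate the maximal sampling period within $2^{L^c}$, where $L$ is the bit length of the data and $c<1$ is arbitrary (Theorem 8). A factor $2^{\mathrm{poly}(L)}$ is attainable (Proposition 3).
2. Any two disjoint compact subsets of a parameter cube can be made to consist of stable and of unstable plants, respectively. Hence no vertex, edge or face theorem holds (Corollary 9).
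3. By contrast, the threshold is exactly computable in polynomial time for the CT-DOB, and also when the sampled plant is replaced by an Euler or Tustin approximation (Proposition 3).

The examples behind the first two results have high order and exponentially small margins.

Section 2 states the problem and Section 3 collects what is tractable. Section 4 constructs loops whose stability depends only on the mode associated with the sampling zero. Section 5 shows how freely the sampled plant can be shaped at the Nyquist frequency, using a Möbius inversion over the aliased frequencies. Section 6 combines the two, and Section 7 discusses consequences and scope.

**Notation:** The imaginary unit is $\mathrm j$. For a polynomial $X$, $\|X\|$ is the sum of the moduli of its coefficients, and $X=O(\delta)$ means $\|X\|\le\mathrm{const}\cdot\delta$. The permitted size of the constant is stated wherever this symbol is used. We write $\mathrm{poly}(\cdot)$ for a polynomial bound, which may depend on the fixed numbers $a$ and $r$ introduced below.

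## 2 Problem Formulation

Consider the CT plant

$$P(s)=\frac{N(s)}{D(s)}=g\,\frac{s^{n-2}+\beta_{n-3}s^{n-3}+\dots+\beta_0}{s^n+\alpha_{n-1}s^{n-1}+\dots+\alpha_0}\tag{1}$$

with $D$ monic. The set $\mathcal P$ is obtained by letting $g>0$, $\alpha_i$ and $\beta_i$ range over given compact intervals, some of which may be single points. Let $(A,B,C_p)$ be the companion realization of (1). Its ZOH equivalent with period $\Delta$ is $P^d=N^d/D^d$, normalized by $D^d(z)=\Delta^{-n}\det(zI-e^{A\Delta})$.

The controller is built from a nominal model $P_n=N_n/D_n\in\mathcal P$ with gain $g_n$, and a proper nominal controller $C=N_c/D_c$ with $D_c$ monic of degree $n_c$. The DT-DOB control law is

$$u=C^d(y_{\rm ref}-y)-Q^d\big((P_n^d)^{-1}y-u\big).$$

Fix once and for all a rational $a\in(0,1]$. With $\sigma:=(z-1)/(\Delta z)$, we take

$$Q^d=\frac{a}{z-1+a},\qquad C^d=C(\sigma),\qquad P_n^d=\frac{M(z)}{z^2}P_n(\sigma),\tag{2}$$

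where

$$M(z)=\frac{z+1}{2}+\epsilon\,\frac{z-1}{2},\qquad 0<\epsilon<1.$$

This is the backward difference method, except that the factor $z^2$ in the nominal numerator is replaced by $M$. The polynomial $M$ is the limiting sampling-zero factor $(z+1)/2$ with its root moved inside the unit circle. Neither $Q^d$ nor $M$ depends on $\Delta$. The design is a special case of the general expression in Section 4 of Park et al. (2019).

Put $N_n^d=Mz^{n-2}N_n(\sigma)$, $D_n^d=z^nD_n(\sigma)$, $N_c^d=z^{n_c}N_c(\sigma)$ and $D_c^d=z^{n_c}D_c(\sigma)$. The characteristic polynomial of the loop is

$$\Psi^d=(z-1)D^dD_c^dN_n^d+N^d\big[aD_n^dD_c^d+(z-1+a)N_n^dN_c^d\big].\tag{3}$$

Its degree is at most $h+2$, where $h:=2n-2+n_c$. The loop is called *stable* if $\Psi^d$ has no root in $|z|\ge1$, and *robustly stable* if this holds for all $P\in\mathcal P$.

An *instance* is a tuple $(\mathcal P,P_n,C,\epsilon)$ of rational data, and $L$ denotes its bit length. We call the instance *admissible* if

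- (a) $D_nD_c+N_nN_c$ is Hurwitz;
- (b) $N$ is Hurwitz for all $P\in\mathcal P$;
- (c) $\Psi_{\rm fast}(z):=(z-1)M(z)+a\,\dfrac{g}{g_n}\,\dfrac{z+1}{2}$ is Schur for all $P\in\mathcal P$.

These are the conditions of the main theorem of Park et al. (2019), specialized to (2). That theorem states that an admissible instance is robustly stable for all sufficiently small $\Delta$. Our subject is the *maximal sampling period*

$$\overline\Delta:=\sup\{T\le1:\ \text{the loop is robustly stable for all }\Delta\in(0,T]\}.\tag{4}$$

## 3 Basics on Fast Sampling and Interval Plants

We first record the separation into slow and fast modes due to Park et al. (2019), now with error bounds. Let $\Psi_{\rm slow}:=N(D_nD_c+N_nN_c)$, which has degree $h$.

**Lemma 1.** *Suppose that $n,n_c\le\ell$, that all coefficients of $P$, $P_n$ and $C$ have modulus at most $2^\ell$, and that $\Delta\le2^{-2\ell}$. Then the following hold with constants $2^{\mathrm{poly}(\ell)}$.*

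*For each $X\in\{N,D,N_n,D_n,N_c,D_c\}$, we have $X^d(1+\Delta\gamma)=X(\gamma)+O(\Delta)$ as polynomials in $\gamma$. For each of the three denominators, $\Delta^{\deg X}X^d(z)=(z-1)^{\deg X}+O(\Delta)$. Moreover,*

$$\Psi^d(1+\Delta\gamma)=a\Psi_{\rm slow}(\gamma)+O(\Delta),\tag{5}$$

$$\Delta^h\Psi^d(z)=g_n(z-1)^h\Psi_{\rm fast}(z)+O(\Delta).\tag{6}$$

**PROOF.** See the Appendix. ∎

The next lemma is the classical value-set argument in algorithmic form. It uses two facts about a bounded number of real variables: the sign patterns realized by a list of rational polynomials can be enumerated in polynomial time, and quantifiers can be eliminated in polynomial time (Basu, Pollack & Roy, 2006).

**Lemma 2.** *Let $\psi_0,\dots,\psi_m$ be polynomials in one complex variable and a bounded number of real variables, given by their full lists of rational coefficients. The statement "$\psi_0+\sum_i\theta_i\psi_i=0$ for some $\theta\in[-1,1]^m$" is equivalent to a quantifier-free formula that is computable in polynomial time.*

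**PROOF.** As $\theta$ varies, the values form a compact convex subset of $\mathbb C$. This set contains $0$ if and only if

$$\operatorname{Re}(c\psi_0)\le\sum_{i\ge1}|\operatorname{Re}(c\psi_i)|\quad\text{for all }c\in\mathbb C.$$

Enumerate the sign patterns of the polynomials $\operatorname{Re}(c\psi_i)$ to remove the absolute values, and then eliminate $c$. ∎

**Proposition 3.**

*(i) Admissibility is decidable in polynomial time.*

*(ii) Every admissible instance satisfies $\overline\Delta\ge2^{-\mathrm{poly}(L)}$.*

*(iii) If $P^d$ is replaced by the forward difference, backward difference or Tustin approximation of $P$, then the number (4) is computable exactly, as an algebraic number, in polynomial time. The same holds for the analogous threshold on the time constant $\tau$ of a CT-DOB with a given rational filter $Q(\tau s)$.*

**PROOF.** After clearing powers of $\Delta$, every polynomial involved in (i) and (iii) is affine in $(\alpha,\beta)$. It depends polynomially on the complex variable, on $g$, and on $\Delta$ or $\tau$. Lemma 2 and a further quantifier elimination prove both items.

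For (ii), Lemma 2 describes the compact set of real parts of roots of $\Psi_{\rm slow}$, over all $P\in\mathcal P$, by a univariate formula of polynomial size. The maximum of this set is negative, and it is a root of a nonzero polynomial in that formula. By Cauchy's bound it is at most $-\delta$ for some $\delta=2^{-\mathrm{poly}(L)}$. By the same argument, after decreasing $\delta$, all roots of $\Psi_{\rm fast}$ lie in $|z|\le1-\delta$.

Apply Rouché's theorem to (5) and (6), each time on the union of the discs of radius $\delta/3$ around the roots of the main term. On the boundary, the main term has modulus at least $2^{-\mathrm{poly}(L)}$, while the error is at most $2^{\mathrm{poly}(L)}\Delta$.

For $\Delta\le2^{-\mathrm{poly}(L)}$, we obtain two roots in $|z|<1-2\delta/3$. We also obtain $h$ other roots $1+\Delta\gamma$ with $\operatorname{Re}\gamma<-2\delta/3$ and $|\gamma|\le2^{\mathrm{poly}(L)}$. For such $\Delta$, all $h+2$ roots lie in the open unit disc. ∎

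Since $\overline\Delta\le1$, item (ii) estimates $\overline\Delta$ within a factor $2^{\mathrm{poly}(L)}$. The rest of the paper shows that a loss of this exponential type cannot be avoided efficiently.

## 4 Loops Whose Stability Is Decided by the Sampling Zero

For even $n\ge4$, define

$$N_\circ(s)=\prod_{\omega=1}^{n/2-1}(s^2+\omega^2),\qquad P_\circ(s)=\frac{N_\circ(s)}{s^n}.$$

Let $N_c$ be the polynomial of degree at most $2n-3$ such that $s^n$ divides $(s+1)^{3n}-N_\circ N_c$, and such that

$$N_c(s)=\frac{(s+1)^{3n}}{s^n}\,\frac{P_\circ''(s)}{2P_\circ'(s)^2}\quad\text{at the } n-2 \text{ roots of }N_\circ .$$

Because $N_\circ(0)\ne0$, this is a Hermite interpolation problem with $2n-2$ conditions, symmetric under conjugation. Its unique solution has rational coefficients of $\mathrm{poly}(n)$ bits.

Set $D_c=((s+1)^{3n}-N_\circ N_c)/s^n$, which is monic of degree $n_c=2n$. The controller $C=N_c/D_c$ then satisfies

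$$s^nD_c+N_\circ N_c=(s+1)^{3n},\qquad P_\circ''=2C\,(P_\circ')^2\ \text{ at the roots of }N_\circ.\tag{7}$$

The second property will make the discretization damp the modes near the plant zeros.

**Lemma 4.** *There is $\delta=2^{-\mathrm{poly}(n)}\le2^{-n}$ with the following property. Let $C$ be as above, let $N(s)=N_n(s)=N_\circ(s+b)$, and let $D$ and $D_n$ be real and monic of degree $n$. Suppose that*

- *$0<b,\epsilon,\Delta\le\delta$;*
- *$\|D-s^n\|\le\delta$ and $\|D_n-s^n\|\le\delta$;*
- *the odd parts of $D$ and $D_n$ have norm at most $(\delta b)^{1/3}$.*

*Then (a)–(c) hold for this plant. Moreover, define*

$$S:=2\epsilon P_n(2/\Delta)+P^d(-1)\big[a+(2-a)\epsilon\,C(2/\Delta)P_n(2/\Delta)\big].\tag{8}$$

*The loop is stable if $S>0$, and $\Psi^d$ has a real root smaller than $-1$ if $S<0$.*

**PROOF.** All constants are $2^{\mathrm{poly}(n)}$ and independent of $\delta$, which is chosen last.

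By (7), $D_nD_c+N_nN_c=(s+1)^{3n}+O(\delta)$, so (a) follows from Rouché's theorem. Item (b) holds because $b>0$. The quadratic $\Psi_{\rm fast}$ takes the values $a$ at $1$ and $2\epsilon$ at $-1$. The product of its roots is $(a-1+\epsilon)/(1+\epsilon)\in(-1,1)$. This gives (c).

*Step 1: location of the roots.* By (6),

$$\Delta^h\Psi^d=\tfrac12(z-1)^{4n-2}(z+1)(z-1+a)+O(\delta).$$

Hence $\Psi^d$ has degree $4n$ and a positive leading coefficient. It has exactly one root within $a/4$ of $1-a$, and this root is stable. It has exactly one root $\zeta$ within $a/4$ of $-1$, and $\zeta$ is real by symmetry.

By (5),

$$\Psi^d(1+\Delta\gamma)=aN_\circ(\gamma)(\gamma+1)^{3n}+O(\delta).$$

So $3n$ further roots satisfy $|\gamma+1|<1/2$, which gives $|z|<1-\Delta/2$. The remaining $n-2$ roots satisfy $\gamma=\mathrm j\omega+O(\delta)$, one for each root $\mathrm j\omega$ of $N_\circ$.

*Step 2: the roots near the plant zeros are stable.* Write such a root as $z=e^{s\Delta}$, where $s=s_0+w$, $s_0=\mathrm j\omega-b$ and $w=O(\delta)$. Then

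$$\sigma=\frac{1-e^{-s\Delta}}{\Delta}=s-\frac{s^2\Delta}{2}+\frac{s^3\Delta^2}{6}+O(\Delta^3).$$

The aliasing formula for the ZOH (Åström & Wittenmark, 1997) reads

$$P^d(e^{s\Delta})=\sigma\sum_{l\in\mathbb Z}\frac{P(s_l)}{s_l},\qquad s_l=s+\frac{2\pi\mathrm jl}{\Delta}.$$

For $l\neq0$ we have $P(s_l)/s_l=s_l^{-3}+O(\Delta^4/l^4)$ and $s_l^{-3}+s_{-l}^{-3}=O(\Delta^4/l^4)$. Therefore $P^d=(\sigma/s)\big(P(s)+O(\Delta^4)\big)$.

By (7), $|D_c(\mathrm j\omega)|\ge1$. Thus $P$, $P_n$ and $C$ are analytic and $O(1)$ on a disc of radius $2^{-\mathrm{poly}(n)}$ around $\mathrm j\omega$. By Lemma 1, the product $D^dD_n^dD_c^d$ does not vanish at $z$. Dividing (3) by this product and using $z-1=\sigma\Delta z$, we obtain

$$s\Delta\frac{M(z)}{z}P_n(\sigma)+\big(P(s)+O(\Delta^4)\big)\big[a+(a+O(\Delta))C(\sigma)P_n(\sigma)\big]=0.\tag{9}$$

Here $P_n(\sigma)=O(|w|+\Delta)$, $P(s)=P'(s_0)w+O(|w|^2)$ and $1/P'(s_0)=O(1)$. It follows that $w=O(\Delta|w|+\Delta^2)$, and so $w=O(\Delta^2)$.

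With $G:=P_n/(1+CP_n)$, equation (9) now becomes

$$aP'(s_0)\,w=-s_0\Delta\,\frac{M(z)}{z}\,G(\sigma)+O(\Delta^4).$$

We have $G(s_0)=0$ and $G'(s_0)=P_n'(s_0)$. By (7),

$$G''(s_0)=P_n''(s_0)-2C(s_0)P_n'(s_0)^2=O(\delta).$$

Also, $M(z)/z=1-s_0\Delta/2+O(\delta\Delta)$. Put $\kappa:=P_n'(s_0)/P'(s_0)=D(s_0)/D_n(s_0)=1+O(\delta)$. Then

$$w=-\frac{\kappa s_0\Delta}{a}\Big(1-\frac{s_0\Delta}{2}\Big)\Big(w-\frac{s_0^2\Delta}{2}+\frac{s_0^3\Delta^2}{6}\Big)+O(\delta\Delta^3).$$

Substituting the leading term of $w$ into the right-hand side gives

$$w=\frac{\kappa s_0^3}{2a}\Delta^2-\Big(\frac1{2a^2}+\frac5{12a}\Big)\omega^4\Delta^3+O(\delta\Delta^3).$$

If $b$ and the odd parts of $D$ and $D_n$ were zero, then $\kappa s_0^3$ would be purely imaginary. Hence $\operatorname{Re}(\kappa s_0^3)=O\big(b+(\delta b)^{1/3}\big)$. Since $b^{1/3}\Delta^2\le b+\Delta^3$, we conclude that

$$\operatorname{Re}s=-b+\operatorname{Re}w\le-\big(\tfrac12-O(\delta^{1/3})\big)(b+\Delta^3)<0 .$$

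*Step 3: the root near $-1$.* We have shown that $\Psi^d$ is a positive multiple of $(z-\zeta)X(z)$, where $X$ is real, monic and Schur of odd degree. Thus $X(-1)<0$, and $\Psi^d(-1)$ has the sign of $1+\zeta$.

At $z=-1$ we have $\sigma=2/\Delta$ and $M=-\epsilon$. So (3) gives $\Psi^d(-1)=S\cdot(D^dD_n^dD_c^d)(-1)$. The last factor is positive by Lemma 1, because $n$ and $n_c$ are even. ∎

## 5 Shaping the Sampled-data Model at the Nyquist Frequency

The uncertain plant enters (8) only through $P^d(-1)$, which measures the displacement of the sampling zero from $-1$. The first-order displacement is classical (Hagiwara, Yuasa & Araki, 1993). We need all orders.

Write $\tanh(s/2)=\sum_i\tau_is^i$. The $\tau_i$ are rational and vanish for even $i$. From here on, $l$ runs over the odd positive integers. The expansion $\tanh(s/2)=\sum_l4s/(s^2+\pi^2l^2)$ gives, for odd $i$,

$$\tau_i=4(-1)^{(i-1)/2}\pi^{-i-1}\lambda(i+1),\qquad\lambda(x):=\sum_l l^{-x}.\tag{10}$$

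In particular, $\pi^{-i-1}\le|\tau_i|\le1$ for odd $i$.

For a power series $H(x)=\sum_iH_ix^i$, define

$$\mathcal T[H](t):=\sum_i\tau_{i+2}H_it^i .$$

The operator $\mathcal T$ annihilates even series. For an odd polynomial $f$, let $\hat f$ be the odd polynomial with $\mathcal T[\hat f]=f$. For even $k>0$, put $\mathcal T_kf:=\mathcal T[x^k\hat f\,]$. These operations preserve rationality of coefficients.

**Lemma 5.**

*(i) Let $\rho>0$ and $P(s)=s^{-2}H(1/(\rho s))$. If all roots of $D$ have modulus less than $\pi/\Delta$, then $P^d(-1)=-\Delta^2\,\mathcal T[H](\Delta/\rho)$.*

*(ii) Let $J_k(l):=l^{-k}\prod_{p\mid l}(1-p^k)$, the product being over primes. Then $|J_k(l)|\le1$, and every odd polynomial $f$ satisfies*

$$\mathcal T_kf(t)=(-1)^{k/2}\Big(\frac t\pi\Big)^k\sum_l\frac{J_k(l)}{l^3}\,f\Big(\frac tl\Big).\tag{11}$$

**PROOF.** For (i), we have

$$P^d(-1)=-C_p(I+e^{A\Delta})^{-1}\int_0^\Delta e^{A\tau}\,d\tau\,B=-\sum_i\tau_i\Delta^i\,C_pA^{i-1}B .$$

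It remains to note that $C_pA^{i-1}B$ is the coefficient of $s^{-i}$ in $P$.

For (ii), the bound on $J_k$ is immediate. Euler products give

$$\frac{\lambda(x+k)}{\lambda(x)}=\prod_{p>2}\frac{1-p^{-x}}{1-p^{-x-k}}=\sum_lJ_k(l)\,l^{-x}\qquad(x>1).$$

With $x=i+3$ and (10), this is (11) for $f=t^i$. The general case follows by linearity. ∎

We shall use (11) to prescribe how the uncertain coefficients affect $P^d(-1)$ at one sampling period. This must not destabilize the loop at other periods, so the modification of the plant has to act with one sign. The next lemma shows that the sign constraint leaves enough freedom. The reason is that $J_k$ is negative on primes and positive on products of two distinct primes.

**Lemma 6.** *Fix an integer $r\ge1$. Let $\underline k\ge2$ be an integer, let $\overline k=2r\underline k$, and let $\mathcal K$ be a set of even integers in $[\underline k,\overline k]$. There is an integer $d$ with $3\le d\le\mathrm{poly}(\overline k)$ and the following property.*

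*Given rationals $v_k,v_k'$ for $k\in\mathcal K$, one can compute an odd rational polynomial $\varphi$ of degree at most $d$ such that*

$$\varphi\ge0\ \text{on }[0,\infty),\quad\varphi(1)=0,\quad\mathcal T_k\varphi(1)=v_k,\quad(\mathcal T_k\varphi)'(1)=v_k'\quad(k\in\mathcal K).\tag{12}$$

*With $\overline v:=1+\max_k\{|v_k|,|v_k'|\}$, it satisfies $\|\varphi\|\le2^{\mathrm{poly}(\overline k)}\,\overline v$. Its bit length is at most $\mathrm{poly}(\overline k)$ times that of the data, and the running time is polynomial in $\overline k$ and that length.*

**PROOF.** *Step 1: choice of primes.* Let $\Pi$ consist of the first $\overline k+1$ odd primes, and let $\overline p\le\mathrm{poly}(\overline k)$ be the largest. For $p\in\Pi$, expand the Lagrange polynomial

$$\prod_{p'\in\Pi\setminus\{p\}}\frac{x-1/p'}{1/p-1/p'}=\sum_{k=0}^{\overline k}R_{pk}x^k .$$

Each factor has norm at most $\overline p^{\,2}$, so $\sum_k|R_{pk}|\le W:=\overline p^{\,2\overline k}$.

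Lagrange interpolation reproduces the monomials $1$ and $x^k$. Since $J_k(p)=p^{-k}-1$, it follows that, for $k,k'\in\mathcal K$,

$$\sum_{p\in\Pi}J_k(p)R_{pk'}=\begin{cases}1,&k=k',\\0,&k\ne k'.\end{cases}\tag{13}$$

By Bertrand's postulate there is a prime $p_*\in[\overline p^{\,6r},2\overline p^{\,6r}]$. It is polynomially bounded, and $p_*^{-k}\le\overline p^{\,-3\overline k}$ for $k\in\mathcal K$. Multiplicativity gives $J_k(p)+J_k(pp_*)=J_k(p)p_*^{-k}$. Therefore

$$2W\Big|\sum_{p\in\Pi}\big(J_k(p)+J_k(pp_*)\big)\Big|\le2(\overline k+1)\,\overline p^{\,-\overline k}\le\tfrac14 .\tag{14}$$

*Step 2: polynomials that isolate one term of (11).* Let $\overline l=2\overline p\,p_*$. For $l\in\Pi\cup p_*\Pi$ and an odd integer $d_0>0$, define

$$\Omega_l(t)=\prod_{l'\le\overline l,\ l'\text{ odd},\ l'\ne l}\frac{1-l'^2t^2}{1-l'^2/l^2},$$

$$\varphi_l^\pm(t)=l^3(lt)^{d_0}\,\Omega_l(t)^2\big(1+c_l^\pm(l^2t^2-1)\big)^2,$$

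where $4c_l^\pm=\pm1-d_0-2\Omega_l'(1/l)/l$.

These polynomials are odd and nonnegative on $[0,\infty)$. They vanish with their derivatives at $1/l'$ for every odd $l'\le\overline l$ other than $l$, and in particular at $1$. At $t=1/l$ they satisfy $\varphi_l^\pm=l^3$ and $t(\varphi_l^\pm)'=\pm l^3$.

For $0\le t\le1/\overline l$ we have $lt\le1/2$. On that interval, both $|\varphi_l^\pm|$ and $|t(\varphi_l^\pm)'|$ are at most $d_0^3\,2^{-d_0}\,2^{\mathrm{poly}(\overline l)}$. Choose $d_0\le\mathrm{poly}(\overline k)$ so that this bound is at most

$$\chi:=\frac1{32W(\overline k+1)} .$$

Let $d$ be the largest degree among the $\varphi_l^\pm$.

Define the linear map $\Lambda=(\Lambda_k,\Lambda_k')_{k\in\mathcal K}$ by

$$\Lambda_k\varphi=\sum_lJ_k(l)\,l^{-3}\varphi(1/l),\qquad\Lambda_k'\varphi=\sum_lJ_k(l)\,l^{-4}\varphi'(1/l).$$

The properties above, together with $\sum_{l>\overline l}l^{-3}<1$, give

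$$|\Lambda_k\varphi_l^\pm-J_k(l)|\le\chi,\qquad|\Lambda_k'\varphi_l^\pm\mp J_k(l)|\le\chi.\tag{15}$$

*Step 3: a linear system with a nonnegative solution.* For $(\xi,\xi')\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal K}$, set

$$\varphi_{\xi,\xi'}=\sum_{p\in\Pi}\sum_\pm\Big[\Big(W+\tfrac12\sum_{k\in\mathcal K}R_{pk}(\xi_k\pm\xi_k')\Big)\varphi_p^\pm+W\varphi_{pp_*}^\pm\Big].$$

On the unit ball of the maximum norm, all $4(\overline k+1)$ weights lie in $[0,2W]$. For such $(\xi,\xi')$, the first two conditions in (12) hold.

By (13)–(15),

$$\Lambda\varphi_{\xi,\xi'}=(\xi,\xi')+E(\xi,\xi'),$$

where $E$ is affine and has norm at most $\frac14+\frac14$ at every point of the ball. The linear part of $E$ therefore has norm at most $1/2$.

Let $\xi_*$ be any vector of norm at most $1/2$. The map $(\xi,\xi')\mapsto\xi_*-E(\xi,\xi')$ is a contraction of the ball into itself. Hence the square system $\Lambda\varphi_{\xi,\xi'}=\xi_*$ is nonsingular, and its solution lies in the ball.

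By (11), the last two conditions in (12) are equivalent to

$$\Lambda_k\varphi=(-1)^{k/2}\pi^kv_k,\qquad\Lambda_k'\varphi=(-1)^{k/2}\pi^k(v_k'-kv_k).$$

Divide the data by $2(\overline k+1)4^{\overline k}\,\overline v$, so that these right-hand sides have modulus at most $1/2$. Solve the system and multiply the resulting polynomial by the same factor. This proves (12) and the bound on $\|\varphi\|$.

Finally, when it is written in terms of $\mathcal T_k$, the system has a rational matrix of $\mathrm{poly}(\overline k)$ bits that does not depend on the data. Exact Gaussian elimination gives the stated bit length and running time. ∎

## 6 Hardness of the Maximal Sampling Period

We can now realize any polynomial inequality, up to a gap, as the stability condition of a DT-DOB controlled system.

**Theorem 7.** *Fix a rational $a\in(0,1]$ and an integer $r\ge1$. Let $q\ne0$ be an integer polynomial of degree at most $r$ in $m$ variables, and let $K\ge2$ be an integer.*

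*In time polynomial in $m$ and $\log(K\|q\|)$, one can construct a rational $\Delta_0>0$ and an admissible instance of (1)–(2) with $L\le\mathrm{poly}(m)\log(K\|q\|)$. Its plant set is $\mathcal P=\{P_\theta:\theta\in[-1,1]^m\}$, where $\theta_1,\dots,\theta_m$ are rescaled denominator coefficients and all other coefficients are known. The instance has the following properties.*

*(i) If $q(\theta)\le-1$, the loop with $P_\theta$ is stable for every $\Delta\in(0,K\Delta_0]$.*

*(ii) If $q(\theta)\ge1$, the loop with $P_\theta$ has a root outside the unit circle at $\Delta=\Delta_0$.*

*(iii) All poles and zeros of all $P_\theta$ have modulus at most $n$, while $K\Delta_0\le2^{-n}$.*

**PROOF.** *Step 1: exponents and scales.* We use the power-sum construction of sets with distinct sums, whose case $r=2$ goes back to Erdős & Turán (1941). Put

$$U=rm^r+1,\qquad k_i=2\sum_{\iota=0}^ri^\iota U^{r-\iota}\quad(i=1,\dots,m).$$

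For a multi-index $\mu$ with $1\le|\mu|\le r$, let $k(\mu)=\sum_i\mu_ik_i$. The base-$U$ digits of $k(\mu)/2$ are the power sums $\sum_i\mu_ii^\iota$, $0\le\iota\le r$. By Newton's identities, these determine $\mu$. So the numbers $k(\mu)$ are distinct. They are even and lie in $[\underline k,\overline k]$, where $\underline k=2U^r$ and $\overline k=2r\underline k$.

Let $\mathcal K$ be the set of these numbers, and let $d$ be given by Lemma 6. Let $n$ be the least even integer with

$$n\ge3d+(r+1)(\overline k+1).\tag{16}$$

Thus $n\le\mathrm{poly}(m)$. Take $C$ from Section 4. For a small rational $\rho>0$, to be fixed at the end, set

$$\Delta_0=\rho,\qquad\eta=\rho^{\overline k+1},\qquad b=\rho^{2n},\qquad\epsilon=2a\rho^n .$$

We use the variables $x=1/(\rho s)$ and $t=\Delta/\rho\in(0,K]$.

Constants below are at most $(K\|q\|)^{\mathrm{poly}(m)}$, uniformly in $\rho$, $t$ and $\theta$. Power series in $x$ are measured in the submultiplicative norm $\sum_i|H_i|K^i$. This norm bounds both $|\mathcal T[H](t)|$ and $|H(t/2)|$.

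*Step 2: the plant.* Write $N_\circ(s)=s^{n-2}Z(x)$, where

$$Z(x)=\prod_{\omega=1}^{n/2-1}(1+\omega^2\rho^2x^2)=1+O(\rho).$$

Let $f_*$ be the odd cubic for which $Z(t/2)+\eta^rq(0)-f_*(t)$ vanishes with its derivative at $t=1$. Then $f_*=t(3-t^2)/2+O(\rho)$, and

$$Z(t/2)+\eta^rq(0)-f_*(t)=(t-1)^2\big(1+t/2+O(\rho)\big).\tag{17}$$

Write $q(\theta)=\sum_\mu q_\mu\theta^\mu$. Let $c_\mu=(-1)^{|\mu|}(|\mu|+1)!/\mu!$, which is the coefficient of $\theta^\mu$ in $(1+\sum_i\theta_i)^{-2}$. By Lemma 6, choose $\varphi$ so that $f:=f_*-\varphi$ satisfies

$$\mathcal T_{k(\mu)}f(1)=\eta^{r-|\mu|}\,\frac{q_\mu}{c_\mu},\qquad(\mathcal T_{k(\mu)}f)'(1)=0\qquad(1\le|\mu|\le r).\tag{18}$$

The data passed to Lemma 6 are $O(1)$. Hence $f$ and $\hat f$ are $O(1)$, and they have degree at most $d$.

Let $V$ be the Taylor polynomial of $\hat f/Z$ of order $n-1$. It is odd. For $i\le2n$, the coefficients of $x^i$ in $Z$ and in $1/Z$ are $O(\rho^i)$. So the coefficient of $x^i$ in $V$ is $O(\min\{1,\rho^{i-d}\})$.

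The polynomial $ZV-\hat f$ contains only powers $x^i$ with $n\le i\le2n$, and their coefficients are $O(\rho^{i-d})$. By (16),

$$ZV=\hat f+O(\rho^{n-d})=\hat f+O(\eta^{r+1}).\tag{19}$$

With $Y_\theta(x)=\eta\sum_i\theta_ix^{k_i}$, define

$$D_\theta(s)=s^n\big(1+Y_\theta(x)-\rho^nV(x)\big),\qquad P_\theta(s)=\frac{N_\circ(s+b)}{D_\theta(s)}.$$

Let $P_n$ be the plant with $\theta=0$.

The polynomial $D_\theta$ is monic. Its coefficient of $s^{n-k_i}$ is $\eta\rho^{-k_i}\theta_i$, which has modulus at most $\rho$, and its other coefficients do not depend on $\theta$. So $\mathcal P$ is an interval plant.

The odd part of $D_\theta$ is $O(\rho^{n-d})$, which is $O(\rho\,b^{1/3})$ by (16). For small $\rho$, Lemma 4 therefore applies to every $\theta$ and every $\Delta\le K\rho$. In particular, the instance is admissible. The roots of $D_\theta$ lie in $|s|<1$, and the zeros are $-b\pm\mathrm j\omega$. Together with $K\rho\le\delta\le2^{-n}$, this gives (iii).

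*Step 3: the sign of $S$.* Let $H_\theta(x)=s^2P_\theta(s)$. By (19),

$$H_\theta=\frac{Z+O(\rho^{2n})}{1+Y_\theta-\rho^nV}=\frac{Z}{1+Y_\theta}+\rho^n\Big(\frac{\hat f}{(1+Y_\theta)^2}+O(\eta^{r+1})\Big).$$

The first term is even in $x$, so $\mathcal T$ annihilates it. Lemma 5(i) gives

$$P_\theta^d(-1)=-\rho^n\Delta^2\big(F+O(\eta^{r+1})\big),\qquad F:=\mathcal T\big[\hat f\,(1+Y_\theta)^{-2}\big](t).$$

Expand in powers of $\eta$. Then apply (18) and Taylor's formula at $t=1$ to obtain

$$\begin{aligned}F&=f(t)+\sum_{1\le|\mu|\le r}c_\mu\eta^{|\mu|}\theta^\mu\,\mathcal T_{k(\mu)}f(t)+O(\eta^{r+1})\\&=f(t)+\eta^r\big(q(\theta)-q(0)\big)+(t-1)^2\,O(\eta)+O(\eta^{r+1}).\end{aligned}$$

We also have $P_n(2/\Delta)=\frac14\Delta^2\big(Z(t/2)+O(\rho^n)\big)$ and $C(2/\Delta)=O(1)$. Substitution into (8) yields

$$\frac{S}{a\rho^n\Delta^2}=Z(t/2)-F+O(\eta^{r+1}).$$

Using $f=f_*-\varphi$ and (17), we arrive at

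$$\frac{S}{a\rho^n\Delta^2}=\varphi(t)+(t-1)^2\Big(1+\frac t2+O(\rho)\Big)-\eta^r\big(q(\theta)+O(\rho)\big).\tag{20}$$

Now fix $\rho=(K\|q\|)^{-\mathrm{poly}(m)}$, small enough for the preceding steps and for both $O(\rho)$ terms in (20) to have modulus below $1/2$.

If $q(\theta)\le-1$, then (20) is positive for all $t\in(0,K]$, because $\varphi\ge0$. If $q(\theta)\ge1$, then (20) is negative at $t=1$, because $\varphi(1)=0$. Lemma 4 gives (i) and (ii).

*Step 4: size.* The number $\rho$ has at most $\mathrm{poly}(m)\log(K\|q\|)$ bits. The data passed to Lemma 6 are polynomials of degree $\mathrm{poly}(m)$ in $\rho$, affine in the coefficients of $q$, with rational coefficients of $\mathrm{poly}(m)$ bits. The plant is obtained from $\varphi$ by one truncated series division and by rescalings. This gives the stated bit length and running time. ∎

Throughout $(0,K\Delta_0]$, the sampling in Theorem 7 is nonpathological. The plant poles lie in $|s|<1$, the zeros lie in $|s|>1$, and $N^d$ has degree $n-1$ (see the Appendix). No hidden cancellation is involved.

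As in the work of Poljak & Rohn (1993), we now take the maximum cut problem as the source of hardness. This gives our main result.

**Theorem 8.** *Fix a rational $a\in(0,1]$ and a number $c\in(0,1)$, and consider admissible instances of (1)–(2).*

*(i) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every such instance, a rational $\hat\Delta$ with*

$$\hat\Delta\le\overline\Delta\le2^{L^c}\hat\Delta .$$

*(ii) Deciding robust stability at one given rational period $\Delta$ is coNP-hard. This holds even if $\Delta\le2^{-n}$ and all poles and zeros of all plants have modulus at most $n$.*

**PROOF.** It is NP-complete to decide whether a graph with $m$ vertices and edge set $\mathcal E$ has a cut with at least $k$ edges (Garey, Johnson & Stockmeyer, 1976). We may assume $1\le k\le|\mathcal E|$. Put

$$q(\theta)=1-2k+\sum_{\{i,i'\}\in\mathcal E}(1-\theta_i\theta_{i'}).$$

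This polynomial is affine in each variable, so its maximum on the cube is attained at a vertex. At a vertex, the sum equals twice the size of the corresponding cut. Thus $\max q\ge1$ if the required cut exists, and $\max q\le-1$ otherwise.

Apply Theorem 7 with $r=2$. In the first case the loop is not robustly stable at $\Delta_0$, so $\overline\Delta\le\Delta_0$. In the second case it is robustly stable on $(0,K\Delta_0]$, so $\overline\Delta\ge K\Delta_0$. Taking $K=2$ proves (ii).

For (i), take $K=2^{m^{c_2}}$ with a positive integer $c_2$. Then $L\le m^{c_1+c_2}$, where $c_1$ does not depend on $c_2$. Choose $c_2$ with $c(c_1+c_2)<c_2$, so that $2^{L^c}<K$. The algorithm would return $\hat\Delta\le\Delta_0$ in the first case and $\hat\Delta>\Delta_0$ in the second. It would therefore decide the cut problem. ∎

## 7 Further Remarks on the Lower Bound

### 7.1 Failure of Vertex, Edge and Face Tests

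Theorem 7 also has a consequence that needs no assumption on complexity classes.

**Corollary 9.** *Let $\Theta_s$ and $\Theta_u$ be disjoint nonempty compact subsets of $[-1,1]^m$, and let $K\ge2$ be an integer. There are an admissible instance of (1)–(2), with $\mathcal P=\{P_\theta\}$ as in Theorem 7, and a period $\Delta_0$ such that:*

- *every plant with $\theta\in\Theta_s$ gives a stable loop for all $\Delta\in(0,K\Delta_0]$;*
- *every plant with $\theta\in\Theta_u$ gives an unstable loop at $\Delta_0$.*

**PROOF.** Take a continuous function equal to $-2$ on $\Theta_s$ and to $2$ on $\Theta_u$. Approximate it within $1$ on the cube by a rational polynomial. Multiply by a positive common denominator and apply Theorem 7. ∎

Let $\Theta_s$ be the boundary of the cube and $\Theta_u$ an interior point. A designer who verifies every proper face exactly, at every period, then overestimates $\overline\Delta$ by a factor of at least $K$. In CT, edges suffice. Similarly, any one prescribed vertex can be made the only unstable one among all $2^m$ vertices.

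### 7.2 Scope of the Results

The design (2) belongs to the class of Park et al. (2019). Hence Theorem 8 limits every efficiently computable version of their stability theorem that covers the whole class. Proposition 3(iii) locates the difficulty in the aliasing terms of the exact ZOH model, which the Euler and Tustin models omit.

The result is a worst-case statement. The order $n$ is a polynomial of large degree in $m$. The damping $b$ of the plant zeros, the offset $\epsilon$ and the widths of the intervals are exponentially small, so (b) and (c) hold strictly but with exponentially small margins. We make no hardness claim for plants of bounded order, for margins bounded below, or for each individual discretization method.

## 8 Conclusion

We have examined how far the fast-sampling stability theorem for DT-DOBs can be made quantitative. For relative degree two and the design (2), its conditions are easy to check and determine the maximal sampling period within a factor $2^{\mathrm{poly}(L)}$. Improving this factor to $2^{L^c}$, for any $c<1$, is NP-hard. The cause is a single sampling zero, whose position can carry an arbitrary polynomial of the uncertain coefficients. It remains open whether lower bounds on the margins in (a)–(c) restore efficient approximation.

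## Appendix: Proof of Lemma 1

Let $X(s)=\sum_{i\le k}X_is^i$. Its backward difference polynomial satisfies

$$z^kX(\sigma)\big|_{z=1+\Delta\gamma}=\sum_iX_i\gamma^i(1+\Delta\gamma)^{k-i}=X(\gamma)+O(\Delta),$$

$$\Delta^kz^kX(\sigma)=\sum_iX_i(z-1)^i(\Delta z)^{k-i}=X_k(z-1)^k+O(\Delta).$$

Since $M(1+\Delta\gamma)=1+O(\Delta)$, this proves the claims for the nominal model and the controller. It also gives

$$\Delta^{n-2}N_n^d=g_n(z-1)^{n-2}M+O(\Delta),\qquad\Delta^{n_c}N_c^d=O(1).$$

For the plant, $\|A\Delta\|_\infty\le1$. Hence

$$A_\Delta:=\frac{e^{A\Delta}-I}{\Delta}=A+O(\Delta),\qquad B_\Delta:=\frac1\Delta\int_0^\Delta e^{A\tau}B\,d\tau=B+O(\Delta).$$

The claims in the variable $\gamma$ follow from

$$D^d(1+\Delta\gamma)=\det(\gamma I-A_\Delta),\qquad N^d(1+\Delta\gamma)=C_p\operatorname{adj}(\gamma I-A_\Delta)B_\Delta .$$

Determinants of order at most $\ell$ preserve constants of size $2^{\mathrm{poly}(\ell)}$.

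Next, $\Delta^{-2}P^d$ is the ZOH equivalent, with period one, of $\Delta^{-2}P(s/\Delta)$. The companion realization of the latter is within $O(\Delta)$ of that of $gs^{n-2}/s^n$, and its state matrix has norm at most one. The ZOH equivalent of $g/s^2$ with period one is $g(z+1)/(2(z-1)^2)$. Therefore

$$\Delta^nD^d=(z-1)^n+O(\Delta),\qquad\Delta^{n-2}N^d=g(z-1)^{n-2}\,\frac{z+1}{2}+O(\Delta).$$

Substituting these expansions into (3) gives (5) and (6). In (6), the term $N^dN_n^dN_c^d$ contributes only $O(\Delta^2)$. ∎

## References

Ackermann, J., & Hu, H. Z. (1991). Robustness of sampled-data control systems with uncertain physical plant parameters. *Automatica*, 27(4), 705–710.

Åström, K. J., & Wittenmark, B. (1997). *Computer-Controlled Systems* (3rd ed.). Prentice Hall.

Bartlett, A. C., Hollot, C. V., & Huang, L. (1988). Root locations of an entire polytope of polynomials: It suffices to check the edges. *Mathematics of Control, Signals, and Systems*, 1, 61–71.

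Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry* (2nd ed.). Springer.

Braatz, R. D., Young, P. M., Doyle, J. C., & Morari, M. (1994). Computational complexity of μ calculation. *IEEE Transactions on Automatic Control*, 39(5), 1000–1002.

Chapellat, H., & Bhattacharyya, S. P. (1989). A generalization of Kharitonov's theorem: Robust stability of interval plants. *IEEE Transactions on Automatic Control*, 34(3), 306–311.

Erdős, P., & Turán, P. (1941). On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 212–215.

Fu, M. (1997). The real structured singular value is hardly approximable. *IEEE Transactions on Automatic Control*, 42(9), 1286–1288.

Garey, M. R., Johnson, D. S., & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 237–267.

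Hagiwara, T., Yuasa, T., & Araki, M. (1993). Stability of the limiting zeros of sampled-data systems with zero- and first-order holds. *International Journal of Control*, 58(6), 1325–1346.

Kharitonov, V. L. (1978). Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. *Differentsial'nye Uravneniya*, 14, 2086–2088.

Kim, H., & Chen, W.-H. (2026). Finite global $H_\infty$ optimization of the Q-filter time constant for nominal-response recovery in SISO disturbance observers under parametric plant uncertainty. arXiv:2611.01385.

Nemirovskii, A. (1993). Several NP-hard problems arising in robust stability analysis. *Mathematics of Control, Signals, and Systems*, 6, 99–105.

Park, G., Lee, C., Joo, Y., & Shim, H. (2019). Robust stability of discrete-time disturbance observers: Understanding interplay of sampling, model uncertainty and discrete-time designs. arXiv:1901.08722.

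Poljak, S., & Rohn, J. (1993). Checking robust nonsingularity is NP-hard. *Mathematics of Control, Signals, and Systems*, 6, 1–9.

Sariyildiz, E. (2022). Design constraints of disturbance observer-based motion control systems are stricter in the discrete-time domain. arXiv:2202.00165.

Shim, H., & Jo, N. H. (2009). An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer. *Automatica*, 45(1), 296–299.

Vlassis, N., & Jungers, R. (2014). Polytopic uncertainty for linear systems: New and old complexity results. *Systems & Control Letters*, 67, 9–13.
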